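\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\toP}{\stackrel{\mathcal P}{\longrightarrow}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf Why does the neural tangent kernel of PINNs converge for general\\[2pt]
partial differential equations? A second-moment proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Zhou and Yan showed that the initial neural tangent kernel (NTK) of a two-layer
physics-informed neural network (PINN) with output scale $N^{-s}$ converges as the width $N$
grows, provided that $s$ reaches a threshold determined by the homogeneity of the differential
operator. We prove this theorem by one second-moment computation and continuity. The proof
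does not use homogeneity. It contains all their cases, extends the range to every $s>1/2$, and
identifies the limit. We also show that their companion statement, that the NTK is constant
during training for $s>1/4$, is false as stated. Under random initialization we prove it for
linear equations in the whole range $s>1/4$, and give a corrected form for nonlinear equations
with $s>1/2$.

\medskip\noindent{\it Keywords:} physics-informed neural networks; neural tangent kernel;
nonlinear partial differential equations; output scaling; second moment

\section{Introduction}

A physics-informed neural network \cite{RPK} approximates the solution of a partial
differential equation (PDE) by minimizing its residuals at finitely many points. Under gradient
flow the residuals are driven by the Gram matrix $\K(t)$ of their parameter gradients, which is
the neural tangent kernel of Jacot, Gabriel and Hongler \cite{JGH}. For wide networks one asks
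whether $\K(0)$ has a deterministic limit, and whether $\K(t)$ stays close to $\K(0)$.

Wang, Yu and Perdikaris \cite{WYP} studied both questions for the Poisson equation with output
scale $N^{-1/2}$. Zhou and Yan \cite{ZY} passed to general PDEs and the scale $N^{-s}$. Their
main theorem \cite[Theorem 2.2 and Remark 1]{ZY} gives convergence of $\K(0)$ for $s\ge1$ in
general, and from a degree-dependent threshold onward for polynomial operators. Its proof treats
three blocks of the kernel separately, divides each into two cases, and isolates the monomials
of highest degree. For $s=1/2$, Bonfanti, Bruno and Cipriani \cite{BBC} factored the kernel by
the chain rule and used a Gaussian process limit to show that nonlinear equations lead to a
random kernel. They describe the range of \cite{ZY} as $s>1/2$, but do not give a proof in that
range.

Our proof combines the factorization of \cite{BBC} with the fact that the output weights have
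mean zero. Because of this fact, the contribution of the hidden neurons to the output vanishes
when $s>1/2$. That observation is also known: see Yu and Spiliopoulos \cite{YS}, and Sirignano,
Spiliopoulos and Cohen \cite{SSC}, who obtain the limit of a rescaled kernel for semilinear
elliptic equations, with $1/2<s<1$ and no output bias. Our contribution is to show that these
two observations replace the whole case analysis of \cite{ZY}. For $s>1/2$ the only
probabilistic tool needed is Markov's inequality.

The sine-Gordon equation shows the mechanism. Its kernel contains the factor $\cos q$, where
$q$ is the output bias plus $N^{-s}$ times a sum of $N$ independent terms. If the sum is
treated as having size $N$, one is led to require $s\ge1$. But the terms are centered, so the
sum has size $\sqrt N$, and $\cos q$ converges as soon as $s>1/2$. Only the continuity of the
cosine matters.

Section 2 states the results. Section 3 gives examples, including counterexamples to the
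training statement \cite[Theorem 2.3]{ZY}. Appendices A and B contain the complete proof of the
main theorem. Appendix C proves the corrected training theorem.

\section{The neural tangent kernel for general PDEs}

On a domain $\Omega\subset\R^d$ consider the problem
\begin{equation}\label{pde}
F\big(x,(\partial^\gamma q(x))_{|\gamma|\le n}\big)=f(x)\quad\text{in }\Omega,
\qquad \partial^m q(x)=g(x)\quad\text{on }\partial\Omega ,
\end{equation}
where $\gamma,m$ are multi-indices and $n$ is chosen so that $|m|\le n$. As in the proofs of
\cite{ZY}, for each $x$ the function $F$ has continuous partial derivatives $F_\gamma$ in the
variables $\partial^\gamma q$. In particular $F_0=\partial F/\partial q$. The equation is
\emph{linear} if $F$ is affine in these variables. The network is
\[
q(x,\theta)=c+N^{-s}\sum_{k=1}^N a_k\,\sigma(w_k\cdot x+b_k),\qquad
\theta=(c,\xi_1,\dots,\xi_N),\quad \xi_k=(a_k,w_k,b_k),
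\]
with $\sigma\in C^{n+1}(\R)$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or
tensor. On matrices it dominates the spectral norm $\|\cdot\|_2$.

Fix interior points $x_f^1,\dots,x_f^{N_f}$ and boundary points $x_b^1,\dots,x_b^{N_b}$. Let
$z=z(\theta)\in\R^M$ list the numbers $\partial^\gamma q(x,\theta)$ for all these points $x$
and all $|\gamma|\le n$. Let $e$ be the same list for the constant function $1$, and let
$\phi(a,w,b)$ be the list for one neuron:
\[
\phi(a,w,b)=a\,\psi(w,b),\qquad
\psi(w,b)=\big(w^\gamma\sigma^{(|\gamma|)}(w\cdot x+b)\big)_{x,\gamma}.
\]
The residuals of \eqref{pde} at the sample points form a vector $R(z)$. The map
$R:\R^M\to\R^{N_f+N_b}$ is $C^1$, does not depend on $N$, and has affine boundary components.
Given $\alpha,\beta>0$, put $D=\operatorname{diag}(\alpha I_{N_f},\beta I_{N_b})$. The loss and
the training dynamics are
\[
\cL(\theta)=\tfrac12R(z)^TDR(z),\qquad \dot\theta=-\nabla\cL(\theta).
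\]
If $J$ is the Jacobian of $\theta\mapsto R(z(\theta))$, then the kernel of \cite{ZY} is
\[
\K=JJ^TD=\begin{bmatrix}\alpha\K_{ff}&\beta\K_{fb}\\ \alpha\K_{bf}&\beta\K_{bb}\end{bmatrix}.
\]
The next lemma is the factorization of \cite{BBC}, with the output bias written separately.
Primes denote Jacobians.

\head{Lemma 2.1.} {\it For every $\theta$ we have $\K=R'(z)\,G\,R'(z)^TD$, where}
\begin{equation}\label{zG}
z=ce+N^{-s}\sum_{k=1}^N\phi(\xi_k),\qquad
G=ee^T+N^{-2s}\sum_{k=1}^N\phi'(\xi_k)\phi'(\xi_k)^T .
\end{equation}

\noindent{\it Proof.} See Appendix A.

\medskip
We make the following assumption on the initialization.
\begin{itemize}
\item[(I)] The $\xi_k(0)$ are independent copies of a fixed random vector $\xi=(a,w,b)$, in
which $a$ has mean zero and is independent of $(w,b)$. Moreover
$\E|\phi(\xi)|^2+\E|\phi'(\xi)|^2<\infty$. The bias $c(0)=c_0$ is a constant or a random
variable that does not vary with $N$.
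\end{itemize}
This covers both initializations used in \cite{ZY}, namely standard Gaussian weights with
Gaussian or zero biases. The moment condition, which \cite{ZY} leaves implicit, then holds
whenever $\sigma,\dots,\sigma^{(n+1)}$ grow at most polynomially.

For $c\in\R$ define
\[
v(c)=R'(ce)\,e,\qquad \K^*(c)=v(c)v(c)^TD .
\]
The interior entries of $v(c)$ are $F_0(x_f^i,c,0,\dots,0)$. Its boundary entries are $1$ if
$m=0$ and $0$ otherwise.

\head{Theorem 2.2.} {\it Assume {\rm(I)} and let $N\to\infty$.
\begin{itemize}
\item[\rm(a)] If $s>1/2$, then $\K(0)$ converges in probability to $\K^*(c_0)$, for every $F$.
\item[\rm(b)] If $s=1/2$, then $\K_{bb}(0)$ converges in probability to a deterministic matrix.
If the equation is linear, so does $\K(0)$, and its limit is $R'(ee^T+\Sigma)R'^TD$ with
$\Sigma=\E[\phi'(\xi)\phi'(\xi)^T]$.
\end{itemize}}

\noindent{\it Proof.} See Appendix B.

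\head{Remark 1.} Theorem 2.2 contains every case of \cite[Theorem 2.2 and Remark 1]{ZY}. That
result asserts convergence of $\K_{bb}(0)$ for $s\ge1/2$, and of the other blocks in two cases.
Case A requires $s\ge1$ and is covered by (a). In case B the $F_\gamma$ are polynomials of
maximal degree $p$, and the ranges for $\K_{ff}(0)$ and $\K_{fb}(0)$ are, respectively,
\[
s\ge s_1=\frac{2p+1}{2p+2},\qquad s\ge s_2=\frac{p+1}{p+2}.
\]
If $p\ge1$, both thresholds exceed $1/2$ and (a) applies. If $p=0$, both equal $1/2$ and the
equation is linear, so (b) supplies the endpoint.

The thresholds $s_1,s_2$ arise from assigning the size $N^{1-s}$ to $z-ce$. The two blocks then
carry the exponents $2p(1-s)+1-2s$ and $p(1-s)+1-2s$, which vanish at $s_1$ and $s_2$. The true
size of $z-ce$ is $N^{1/2-s}$, and so the degree plays no role.

\head{Remark 2.} The limit in (a) is deterministic if $c_0$ is a constant, as in the
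experiments of \cite{ZY}. It is also deterministic for random $c_0$ if $F_0(x,c,0,\dots,0)$
does not depend on $c$, for instance if $F_0=0$. In general, ``deterministic'' must be read
conditionally on $c_0$. The limit computed in \cite[Appendix B]{ZY} contains the output bias in
the same way, and Section 3.1 shows that this cannot be avoided.

\medskip
We turn to training. Theorem 2.3 of \cite{ZY} asserts that
\begin{equation}\label{const}
\sup_{0\le t\le T}\|\K(t)-\K(0)\|_2\longrightarrow0\qquad(N\to\infty)
\end{equation}
for $s>1/4$, provided that the following are bounded uniformly in $N$:
(i) $\|\theta(t)\|_\infty$ on $[0,T]$;
(ii) the $F_\gamma$;
(iii) the integrals $\int_0^T|\sum_iR_i(z(t))|\,dt$, with the sum taken over the interior
points and over the boundary points separately;
(iv) the smooth activation $\sigma$ and its derivatives up to the order needed.
Sections 3.1 and 3.3 refute this assertion. The following version is true, and it needs none of
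(i)--(iii).

\head{Theorem 2.3.} {\it Assume {\rm(I)}, that $\xi$ has finite moments of all orders, and that
$\sigma\in C^{n+2}$ with $\sigma,\dots,\sigma^{(n+2)}$ bounded. Fix $T>0$.
\begin{itemize}
\item[\rm(a)] If the equation is linear and $s>1/4$, then \eqref{const} holds in probability.
\item[\rm(b)] If $s>1/2$, then for every $F$,
\[
\sup_{0\le t\le T}|z(t)-c(t)e|\toP0,\qquad \sup_{0\le t\le T}\|\K(t)-\K^*(c(t))\|_2\toP0 .
\]
In particular, \eqref{const} holds in probability if $F_0(x,c,0,\dots,0)$ does not depend on $c$.
\end{itemize}}

\noindent{\it Proof.} See Appendix C.

\head{Remark 3.} Two steps of \cite[Appendix C]{ZY} fail. The proof of Lemma C.4 there uses the
same value of $F_\gamma$ at times $0$ and $t$, although the arguments of $F_\gamma$ move. The
final step takes $\|J\|_2$ to be bounded, although it generally has order $N^{1/2-s}$ when
$s<1/2$. For $s=1/2$, the fact that a nonlinearity applied to the output makes the kernel move
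was observed in \cite{LZB}, and for PINNs in \cite{BBC}.

\section{Some examples}

Throughout this section $\sigma=\tanh$ and all loss weights equal $1$. We write $y$ for
physical time and keep $t$ for training time.

\subsection{The NTK of the sine-Gordon equation}

We take the problem studied in \cite{ZY},
\[
q_{yy}-q_{xx}-\sin q=0,\qquad q(x,0)=4\arctan\exp(\sqrt2\,x).
\]
We use one interior point $x_f$ and the boundary point $(0,0)$, where the prescribed value is
$\pi$. Then
\[
\K^*(c)=\begin{bmatrix}\cos^2c&-\cos c\\-\cos c&1\end{bmatrix}.
\]
The initial kernel converges to $\K^*(c_0)$ for all $s>1/2$. This limit is random if $c_0$ is
Gaussian.

\medskip\noindent{\it The range $s>1/2$ is optimal.}
Take standard Gaussian weights and zero biases. If $s<1/2$, the derivatives in the $b_k$ give
$\K_{bb}(0)\ge N^{-2s}\sum_ka_k^2\to\infty$. If $s=1/2$, Lemma 2.1 expresses $\K_{ff}(0)$ as a
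quadratic polynomial in $\cos q(x_f)$. Its coefficients converge to constants by the law of
large numbers, and the leading one is at least $1$. By the central limit theorem, $q(x_f)$
converges in law to a nondegenerate Gaussian. Hence $\K_{ff}(0)$ has a nonconstant limit in
law, in agreement with \cite{BBC}.

\medskip\noindent{\it Conditions {\rm(i)--(iv)} do not imply \eqref{const} for any $s$.}
Start from $\theta(0)=0$. Since $\phi(0)=0$ and $\phi'(0)=0$, every $\xi_k$ remains zero. Thus
$\K(t)=\K^*(\bar c(t))$ for all $N$ and $s$, where
\begin{equation}\label{ode}
\dot{\bar c}=\pi-\bar c-\sin\bar c\,\cos\bar c,\qquad \bar c(0)=0 .
\end{equation}
The function $\varepsilon=\pi-\bar c$ satisfies
$\dot\varepsilon=-\varepsilon-\frac12\sin2\varepsilon$. The right side vanishes at $0$ and is
at most $-\varepsilon/2$ on $[0,\pi]$, so $0<\varepsilon(t)\le\pi\exp(-t/2)$. Both residuals
are at most $\varepsilon$ in absolute value, and $|F_\gamma|\le1$. Therefore (i)--(iv) hold
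with constants independent of $N$ and $T$. Nevertheless, for every $N$ and every $T>0$,
\[
\K_{fb}(T)-\K_{fb}(0)=1-\cos\bar c(T)>0 .
\]

\noindent{\it The failure persists under random initialization.}
Let $s>1/2$ and $c_0=0$, and take any law of $\xi$ allowed in Theorem 2.3. The bias obeys
\[
\dot c=\big[(q_{yy}-q_{xx}-\sin q)\cos q\big](x_f)+\pi-q(0,0).
\]
This differs from the right side of \eqref{ode}, evaluated at $c$, by at most $4|z-ce|$. The
right side of \eqref{ode} is Lipschitz, so Theorem 2.3(b) and Gronwall's inequality give
$c(T)\toP\bar c(T)$. Using Theorem 2.3(b) again,
\[
\K_{fb}(T)-\K_{fb}(0)\toP1-\cos\bar c(T)>0 .
\]
If $\xi$ is bounded, then (i)--(iv) also hold on $[0,T]$ with probability tending to one. This
follows from $\cL(\theta(t))\le\cL(\theta(0))\toP\pi^2/2$ and the estimate \eqref{energy} below.

\subsection{The NTK of the KdV equation}

For $F=q_y+6qq_x+q_{xxx}$ we have $F_0=6q_x$, which vanishes on constant functions. The
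periodicity residuals $q(-5,y)-q(5,y)$ used in \cite{ZY} are linear in $z$, so they can be added
to $R$ without changing any proof. They also vanish on constants. Consequently, for every
$s>1/2$ and every $c_0$, the block of $\K(0)$ belonging to the initial data tends to the
all-ones matrix, and all other blocks tend to zero. By Theorem 2.3(b) this holds uniformly on
$[0,T]$. The condition $s\ge3/4$ given in \cite{ZY} is therefore not necessary.

\subsection{The NTK of the Poisson equation}

Even for linear equations, (i)--(iv) cannot replace the random initialization in
Theorem 2.3(a). Consider $q_{xx}=0$ on $(-1,1)$ with $q(\pm1)=0$, sampled at $0$ and $\pm1$.
Start from $a_k=w_k=1$ and $b_k=c=0$.

When all biases vanish, $q$ is odd. The interior residual is then zero and the two boundary
residuals cancel, so the biases do not move. Substitution shows that the flow is
$(a_k,w_k)(t)=(A,W)(N^{1-2s}t)$, where
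\[
A'=-2A\tanh^2W,\qquad W'=-2A^2\tanh W\operatorname{sech}^2W,\qquad A(0)=W(0)=1 .
\]
Both functions are positive and strictly decreasing. Thus (i)--(iv) hold, and the integrals in
(iii) are zero. Since $\tanh''(0)=0$ and $\tanh'''(0)=-2$, we have
$\K_{ff}=4N^{1-2s}a_1^2w_1^4$. For $s\le1/2$ and every $N$ it follows that
\[
\K_{ff}(0)-\K_{ff}(T)\ge4\big(1-A(T)^2W(T)^4\big)>0 .
\]

\section{Conclusions and discussions}

The initial NTK is a fixed continuous function of two sums over the neurons, and both sums
vanish in the limit when $s>1/2$. Together with the law of large numbers at the linear
endpoint, this proves the convergence theorem of \cite{ZY} without reference to homogeneity.
For $s>1/2$ the limit has rank at most one and comes entirely from the output bias. The motion
of that bias is also why the kernel of a nonlinear equation can change during training. The
range $s>1/4$ for constancy remains valid for linear equations with random initialization. We
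have not described training for randomly initialized nonlinear problems with $s\le1/2$, and we
do not claim that $1/4$ is optimal in the linear case.

\bigskip\noindent{\bf Appendix A. \, Proof of Lemma 2.1}

\medskip\noindent
The formula for $z$ follows by differentiating the network in $x$. It gives
$\partial z/\partial c=e$ and $\partial z/\partial\xi_k=N^{-s}\phi'(\xi_k)$, so
$z'(\theta)z'(\theta)^T=G$. By the chain rule $J=R'(z)z'(\theta)$, and hence
$JJ^TD=R'(z)GR'(z)^TD$. \qed

\bigskip\noindent{\bf Appendix B. \, Proof of Theorem 2.2}

\medskip\noindent
At $t=0$ the vectors $\phi(\xi_k)=a_k\psi(w_k,b_k)$ are independent and have mean zero. Thus
\eqref{zG} gives
\begin{equation}\label{moment}
\E|z-c_0e|^2=N^{1-2s}\,\E|\phi(\xi)|^2,\qquad
\E|G-ee^T|\le N^{1-2s}\,\E|\phi'(\xi)|^2 .
\end{equation}
If $s>1/2$, Markov's inequality yields $(z,G)\toP(c_0e,ee^T)$. By Lemma 2.1, $\K$ is a
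continuous function of $(z,G)$ that does not depend on $N$. Its value at $(c_0e,ee^T)$ is
$\K^*(c_0)$, which proves (a).

If $s=1/2$, then $G\toP ee^T+\Sigma$ by the law of large numbers. The boundary rows of $R'$ are
constant, and for a linear equation all its rows are constant. This proves (b). \qed

\bigskip\noindent{\bf Appendix C. \, Proof of Theorem 2.3}

\medskip\noindent
We follow the usual plan for lazy training \cite{COB,LZB}: the parameters stay in a ball of
bounded radius, and $G$ varies little on that ball. For $s<1/2$ the initial loss may diverge,
so we control the distance to a reference point of bounded loss. This device comes from convex
optimization and was used for wide networks in \cite{JT}. Here the reference point is obtained
by projecting the output weights.

Since $\frac{d}{dt}\cL=-|\dot\theta|^2$ and $\cL\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{energy}
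|\theta(t)-\theta(0)|^2\le t\,\cL(\theta(0)).
\end{equation}
In particular, solutions exist for all $t\ge0$. All estimates below apply to every solution, so
uniqueness is not needed. For fixed $\rho>0$ put
\[
\Lambda=\max_{k\le N}\ \sup_{|\zeta-\xi_k(0)|\le\rho}\big(|\phi'(\zeta)|+|\phi''(\zeta)|\big).
\]
The functions $\phi'$ and $\phi''$ grow at most polynomially, so $\Lambda$ is a maximum of $N$
identically distributed variables with all moments finite. Hence
$\E\Lambda^j\le C_{j,\rho}N$ for every $j\ge1$, and
\begin{equation}\label{Lam}
N^{-\kappa}\Lambda\toP0\qquad\text{for every }\kappa>0 .
\end{equation}

\head{Lemma C.1.} {\it Let $\Delta=\sup_{0\le t\le T}|\theta(t)-\theta(0)|$. In both cases of
Theorem 2.3,}
\[
\lim_{\rho\to\infty}\ \limsup_{N\to\infty}\ \mathbb P(\Delta>\rho)=0 .
\]

\noindent{\it Proof.} In case (b), \eqref{moment} shows that $\cL(\theta(0))$ converges in
probability, so \eqref{energy} suffices.

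In case (a), $R'$ is constant. Put $u(\theta)=D^{1/2}R(z(\theta))$, so that
$\dot\theta=-u'^Tu$. Let $\mathbf a\in\R^N$ be the vector of initial output weights. Let $P$ be
the orthogonal projection of $\R^N$ onto the row space of the $M\times N$ matrix with columns
$\psi(w_k(0),b_k(0))$. Define $\theta^*$ by replacing $\mathbf a$ with $\mathbf a-P\mathbf a$
in $\theta(0)$. Then $z(\theta^*)=c_0e$, so $u^*=u(\theta^*)$ does not depend on $N$. Since $P$
is independent of $\mathbf a$ and has rank at most $M$,
\[
\E|\theta^*-\theta(0)|^2=\E|P\mathbf a|^2=\E[a^2]\;\E\operatorname{tr}P\le M\,\E[a^2] .
\]
Thus $Y=2|\theta^*-\theta(0)|+\sqrt T\,(|u^*|+1)$ is bounded in probability, uniformly in $N$.

Fix $\rho$ and suppose that
\begin{equation}\label{event}
Y<\rho,\qquad 2\rho^2\,|D^{1/2}R'|\,\Lambda N^{-s}\le1 .
\end{equation}
The closed ball $B$ of radius $\rho$ about $\theta(0)$ then contains $\theta^*$. For
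$\theta\in B$, Taylor's formula applied to each neuron in \eqref{zG} gives
\[
u^*=u(\theta)+u'(\theta)(\theta^*-\theta)+\eta,\qquad
|\eta|\le\tfrac12|D^{1/2}R'|\,\Lambda N^{-s}\sum_k|\xi_k^*-\xi_k|^2\le1 .
\]
As long as the flow remains in $B$, it follows that
\[
\frac{d}{dt}|\theta-\theta^*|^2=2u\cdot u'(\theta)(\theta^*-\theta)
=2u\cdot(u^*-\eta)-2|u|^2\le(|u^*|+1)^2 .
\]
Integrating and using the triangle inequality, we get $|\theta(t)-\theta(0)|\le Y<\rho$ for
such $t\le T$. So the flow cannot reach the boundary of $B$ by time $T$, and $\Delta\le\rho$.
By \eqref{Lam}, the second condition in \eqref{event} holds with probability tending to one.
Therefore $\limsup_N\mathbb P(\Delta>\rho)\le\sup_N\mathbb P(Y\ge\rho)$, which tends to zero as
$\rho\to\infty$. \qed

\medskip\noindent{\it Proof of Theorem 2.3.} Write $h=z-ce$. On the event $\Delta\le\rho$ we
have $\sum_k|\xi_k(t)-\xi_k(0)|\le\rho\sqrt N$ for $t\le T$. Hence \eqref{zG} and the mean value
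inequality give
\[
|h(t)-h(0)|\le\rho\,\Lambda N^{1/2-s},\qquad
|G(t)-G(0)|\le2\rho\,\Lambda^2N^{1/2-2s}.
\]
Let $N\to\infty$ and then $\rho\to\infty$, using \eqref{Lam} and Lemma C.1.

In case (a) we obtain $\sup_t|G(t)-G(0)|\toP0$, because $s>1/4$. Since $R'$ is constant,
Lemma 2.1 gives \eqref{const}.

In case (b) both bounds tend to zero. Together with \eqref{moment}, they give
$\sup_t|h(t)|\toP0$ and $\sup_t|G(t)-ee^T|\toP0$. Moreover, $\sup_t|c(t)|\le|c_0|+\Delta$ is
bounded in probability. The map $(z,G)\mapsto R'(z)GR'(z)^TD$ is uniformly continuous on bounded
sets, so $\sup_t\|\K(t)-\K^*(c(t))\|_2\toP0$. If $F_0(x,c,0,\dots,0)$ does not depend on $c$,
then neither does $\K^*(c)$, and \eqref{const} follows. \qed

\begin{thebibliography}{99}

\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis, Physics-informed neural networks:
A deep learning framework for solving forward and inverse problems involving nonlinear partial
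differential equations, J. Comput. Phys. 378 (2019) 686--707.

\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler, Neural tangent kernel: Convergence and
generalization in neural networks, NeurIPS 2018; arXiv:1806.07572.

\bibitem{WYP} S. Wang, X. Yu and P. Perdikaris, When and why PINNs fail to train: A neural
tangent kernel perspective, arXiv:2007.14527.

\bibitem{ZY} Z. Zhou and Z. Yan, Is the neural tangent kernel of PINNs deep learning general
partial differential equations always convergent?, Physica D 457 (2024) 133987;
arXiv:2412.06158.

\bibitem{BBC} A. Bonfanti, G. Bruno and C. Cipriani, The challenges of the nonlinear regime for
physics-informed neural networks, NeurIPS 2024; arXiv:2402.03864.

\bibitem{YS} J. Yu and K. Spiliopoulos, Normalization effects on shallow neural networks and
related asymptotic expansions, arXiv:2011.10487.

\bibitem{SSC} J. Sirignano, K. Spiliopoulos and S. Cohen, Global convergence of DGM and PINN
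algorithms for solving nonlinear PDEs, arXiv:2607.24726.

\bibitem{LZB} C. Liu, L. Zhu and M. Belkin, On the linearity of large non-linear models: when
and why the tangent kernel is constant, NeurIPS 2020; arXiv:2010.01092.

\bibitem{COB} L. Chizat, E. Oyallon and F. Bach, On lazy training in differentiable programming,
NeurIPS 2019; arXiv:1812.07956.

\bibitem{JT} Z. Ji and M. Telgarsky, Polylogarithmic width suffices for gradient descent to
achieve arbitrarily small test error with shallow ReLU networks, ICLR 2020.

\end{thebibliography}

\end{document}
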